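\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Property}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\be}{\boldsymbol{\varepsilon}}
\newcommand{\he}{\widehat{\boldsymbol{\varepsilon}}}
\newcommand{\te}{\widetilde{\boldsymbol{\varepsilon}}}

\title{A short proof of the simplified topological $\varepsilon$--algorithms by the product rule for differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two topological Shanks transformations are extrapolation methods for sequences in a vector space. Brezinski and Redivo--Zaglia showed that each of them is computed by a single triangular rule, whose coefficients come from Wynn's scalar $\varepsilon$--algorithm, as long as the latter meets no division by zero. Their derivation rests on two earlier theorems, due to Wynn and to Brezinski, on ratios of determinants. We give a proof which needs neither of these theorems and no determinant. One application of the product rule for differences yields both algorithms. The nonsingularity of the underlying linear systems is deduced rather than assumed, and the two earlier theorems become consequences. We also obtain the exact order of the error for sequences with an expansion in decaying exponentials of distinct moduli, none of which is annihilated by the chosen continuous functional.
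\end{abstract}

\section{Presentation}

Let $E$ be a vector space over $\mathbb K=\mathbb R$ or $\mathbb C$, and let $(\mathbf S_n)$ be a sequence in $E$ whose limit is wanted. The {\it topological Shanks transformations} \cite{etopo} estimate this limit by combinations of $k+1$ consecutive terms, with coefficients given by a linear system. The main result of Brezinski and Redivo--Zaglia \cite[Section 5]{brz} is that these combinations are produced by two triangular rules, the {\it simplified topological $\e$--algorithms}. It is given there as a set of formulae, and it is stated below as Theorem \ref{main}. Our purpose is to prove it more simply.

The derivation in \cite{brz} substitutes into each other two older results: Wynn's theorem on the scalar $\e$--algorithm \cite{wynn}, and Brezinski's theorem on the topological one \cite{etopo}, where the first simplified rule already appears as an identity. The difficulty lies in these results. Wynn's proof inserts ratios of Hankel determinants into his rule, and uses the identities of Sylvester and Schweins. A later proof by Hirota's method \cite{hirota} needs only Sylvester's identity, from which it draws several bilinear relations. Other approaches go through formal orthogonal polynomials \cite{birk}, or reach Wynn's cross rule through Schur complements \cite{bnm}. Related recursions for vector sequences are found in \cite{fs88}.

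Here we keep the scalar $\e$--array fixed, so that the first simplified rule becomes a linear operator on sequences, and we ask how this operator acts on a difference. The answer, formula (\ref{key}), gives everything else. The ingredients have antecedents. Repeated difference quotients are the basis of the algorithm of Ford and Sidi \cite{fs87}. The $\e$--algorithm is the discrete potential KdV equation \cite{pgr}, and Property \ref{leib} is a compatibility computation of the kind known for the Lax pairs of that equation (see, for example, \cite{snz}). To our knowledge, the use of such a computation to identify the output of the algorithms, without determinants, is new.

The definitions are gathered in Section \ref{defs}. Section \ref{simp} contains the theorem and its complete proof. The results of Wynn and Brezinski are recovered in Section \ref{old}, and an acceleration theorem is proved in Section \ref{acc}. No result from the literature is used in the proofs.

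Bold letters stand for elements of $E$ or of its algebraic dual $E^*$, and for sequences of them. For a sequence $f=(f_n)_{n\geq0}$ in any vector space, we write $f^+=Tf=(f_{n+1})$ and $\Delta f=f^+-f$. Products and quotients by scalar sequences are taken term by term.

\section{The Shanks transformations and the $\varepsilon$--algorithm}
\label{defs}

Fix $\mathbf y\in E^*$, and set $S_n=\langle\mathbf y,\mathbf S_n\rangle$, $s=(S_n)$ and $\mathbf s=(\mathbf S_n)$. For $n,k\geq0$, consider the system
\begin{equation}
\label{sys}
\sum_{i=0}^k a_i^{(n,k)}=1,\qquad
\sum_{i=0}^k a_i^{(n,k)}\Delta^jS_{n+i}=0,\quad j=1,\ldots,k.
\end{equation}
It is usually written with $\Delta S_{n+i+j-1}$ in place of $\Delta^jS_{n+i}$. Since $T=I+\Delta$, the two forms differ by invertible row operations. When (\ref{sys}) is nonsingular, the scalar Shanks transformation \cite{shanks} and the two topological ones are defined by
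$$
e_k(S_n)=\sum_{i=0}^k a_i^{(n,k)}S_{n+i},
$$
$$
\widehat{\mathbf e}_k(\mathbf S_n)=\sum_{i=0}^k a_i^{(n,k)}\mathbf S_{n+i},\qquad
\widetilde{\mathbf e}_k(\mathbf S_n)=\sum_{i=0}^k a_i^{(n,k)}\mathbf S_{n+k+i}.
$$

The scalar $\e$--algorithm builds the columns $\e_m=(\e_m^{(n)})_n$ from $\e_{-1}=0$ and $\e_0=s$ by
\begin{equation}
\label{eps}
\e_{m+1}=\e_{m-1}^++\frac1{d_m},\qquad\mbox{where } d_m=\Delta\e_m .
\end{equation}
For $m\geq0$, we say that $\e_{m+1}^{(n)}$ {\it exists} if $\e_m^{(n)}$ and $\e_m^{(n+1)}$ exist and are different. The two initial columns always exist. Thus an entry exists exactly when its computation involves no division by zero.

\section{The simplified topological $\varepsilon$--algorithms}
\label{simp}

The two algorithms of \cite{brz} start from $\he_0=\te_0=\mathbf s$. Their rules are
\begin{align}
\he_{2k+2}^{(n)}&=\he_{2k}^{(n+1)}+
\frac{\he_{2k}^{(n+1)}-\he_{2k}^{(n)}}
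{(\e_{2k}^{(n+1)}-\e_{2k}^{(n)})(\e_{2k+1}^{(n+1)}-\e_{2k+1}^{(n)})},\label{st1}\\
\te_{2k+2}^{(n)}&=\te_{2k}^{(n+1)}+
\frac{\te_{2k}^{(n+2)}-\te_{2k}^{(n+1)}}
{(\e_{2k}^{(n+2)}-\e_{2k}^{(n+1)})(\e_{2k+1}^{(n+1)}-\e_{2k+1}^{(n)})}.\label{st2}
\end{align}
Each rule has three more forms in \cite{brz}. They arise from substituting $1/d_m=\e_{m+1}-\e_{m-1}^+$ for one or both of the scalar factors, and so they need no separate proof.

\begin{theorem}
\label{main}
Let $n,k\geq0$ be such that $\e_{2k}^{(n)}$ exists. Then the system {\rm(\ref{sys})} is nonsingular, and
$$
\he_{2k}^{(n)}=\widehat{\mathbf e}_k(\mathbf S_n),\qquad
\te_{2k}^{(n)}=\widetilde{\mathbf e}_k(\mathbf S_n),\qquad
\e_{2k}^{(n)}=e_k(S_n).
$$
\end{theorem}

The hypothesis only says that the algorithms can be run up to the entry in question. Nothing is required of the rest of the array. In the proof, each identity between sequences is asserted at the indexes where its left side is defined; its right side is then defined too.

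\subsection{An identity for difference quotients}

For an arbitrary sequence $f$, set
$$
D_{-1}f=0,\qquad D_0f=f,\qquad D_{m+1}f=\frac{\Delta D_mf}{d_m},\quad m\geq0.
$$
The $n$th term of $D_mf$ is defined when $\e_m^{(n)}$ exists. These quotients obey a linear analogue of (\ref{eps}).

\begin{prop}
\label{leib}
Let $g_m=D_m\Delta f$. Then, for all $m\geq0$,
\begin{equation}
\label{lin}
D_{m+1}f=g_{m-1}^++\frac{g_m}{d_m}.
\end{equation}
\end{prop}

\begin{proof}
For $m=0$, this is the definition of $D_1f$. Assume (\ref{lin}), and apply $\Delta$ to it. We use the product rule $\Delta(uv)=(\Delta u)v^++u\Delta v$, and the relation $d_{m-1}g_m=\Delta g_{m-1}$, whose two sides vanish if $m=0$. We get
$$
\Delta D_{m+1}f=\Big(d_{m-1}^++\Delta\frac1{d_m}\Big)g_m^++\frac{\Delta g_m}{d_m}
=d_{m+1}\,g_m^++g_{m+1},
$$
because the bracket is $\Delta\e_{m+1}$ by (\ref{eps}). Division by $d_{m+1}$ gives (\ref{lin}) for $m+1$.
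\end{proof}

\subsection{The first simplified algorithm}

Let $P_kf$ be the result of $k$ steps of the rule (\ref{st1}) started from $f$, the scalar array being still that of $s$:
\begin{equation}
\label{P}
P_0f=f,\qquad P_{k+1}f=(P_kf)^++\frac1{d_{2k+1}}\,\frac{\Delta P_kf}{d_{2k}}.
\end{equation}
Thus $\he_{2k}=P_k\mathbf s$. Whenever $\e_{2k}^{(n)}$ exists, we have by induction
\begin{equation}
\label{coef}
(P_kf)_n=\alpha_0^{(n,k)}f_n+\cdots+\alpha_k^{(n,k)}f_{n+k},
\end{equation}
with scalars $\alpha_i^{(n,k)}$ which do not depend on $f$. We have to show that they form the only solution of (\ref{sys}).

For $m=2k+1$, Property \ref{leib} says that $D_{2k+2}f$ is obtained from $D_{2k}\Delta f$ by the step (\ref{P}). Hence $D_{2k}=P_k\Delta^k$ for all $k$. Given $f$, choose $F$ with $\Delta^kF=f$. Then $P_kf=D_{2k}F$ and $P_{k+1}\Delta f=D_{2k+2}F$, that is
\begin{equation}
\label{key}
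P_{k+1}\Delta f=\frac1{d_{2k+1}}\,\Delta\Big(\frac{\Delta P_kf}{d_{2k}}\Big).
\end{equation}

It follows, by induction on $k$, that
\begin{equation}
\label{orth}
P_k1=1,\qquad P_ks=\e_{2k},\qquad P_k\Delta^js=0,\quad j=1,\ldots,k.
\end{equation}
Indeed, the first two relations pass from $k$ to $k+1$ by (\ref{P}) and (\ref{eps}). The bracket in (\ref{key}) equals $1$ for $f=s$, and $0$ for $f=\Delta s,\ldots,\Delta^ks$. Its difference is zero in all these cases, which is the third relation for $k+1$. By (\ref{orth}), the $\alpha_i^{(n,k)}$ solve (\ref{sys}).

It remains to see that the rows of (\ref{sys}) are independent. This is clear for $k=0$. Let $k\geq1$, and suppose that $b_0+b_1\Delta s+\cdots+b_k\Delta^ks$ vanishes at the indexes $n,\ldots,n+k$. Applying $P_k$ at the index $n$ gives $b_0=0$. Therefore
$$
h=b_1s+b_2\Delta s+\cdots+b_k\Delta^{k-1}s
$$
takes a constant value $c$ at the indexes $n,\ldots,n+k+1$. Applying $P_{k-1}$ to $h$ at $n$ and at $n+1$ gives
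$$
b_1\e_{2k-2}^{(n)}=c=b_1\e_{2k-2}^{(n+1)}.
$$
These two entries of the array are different, so $b_1=c=0$. Then $b_2=\cdots=b_k=0$ by the case $k-1$.

Thus (\ref{sys}) is nonsingular and $\alpha_i^{(n,k)}=a_i^{(n,k)}$. Taking $f=\mathbf s$ and $f=s$ in (\ref{coef}), we obtain $\he_{2k}^{(n)}=\widehat{\mathbf e}_k(\mathbf S_n)$ and $\e_{2k}^{(n)}=e_k(S_n)$.

\subsection{The second simplified algorithm}

Adding (\ref{P}) and (\ref{key}) gives
$$
P_{k+1}Tf=(P_kf)^++\frac1{d_{2k+1}}\Big(\frac{\Delta P_kf}{d_{2k}}\Big)^{+}.
$$
For $f=T^k\mathbf s$, this says that the sequences $P_kT^k\mathbf s$ obey the rule (\ref{st2}). Hence $\te_{2k}=P_kT^k\mathbf s$, and (\ref{coef}) yields $\te_{2k}^{(n)}=\widetilde{\mathbf e}_k(\mathbf S_n)$. The proof of Theorem \ref{main} is complete. \qed

\section{The scalar and the topological $\varepsilon$--algorithms}
\label{old}

The results from which \cite{brz} starts can now be deduced. Wynn's formula for the even columns is part of Theorem \ref{main}. Since $T^ks-s$ is a combination of $\Delta s,\ldots,\Delta^ks$, we also get from (\ref{orth})
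\begin{equation}
\label{proj}
\langle\mathbf y,\he_{2k}\rangle=\langle\mathbf y,\te_{2k}\rangle=\e_{2k}.
\end{equation}
Let us put $\be_{2k+1}=\e_{2k+1}\mathbf y$ for $k\geq-1$. By (\ref{proj}), the rules (\ref{eps}), (\ref{st1}) and (\ref{st2}) become
$$
\be_{2k+1}=\be_{2k-1}^++\frac{\mathbf y}{\langle\mathbf y,\Delta\be_{2k}\rangle},\qquad
\be_{2k+2}=\be_{2k}^++\frac{\mathbf w}{\langle\Delta\be_{2k+1},\mathbf w\rangle},
$$
where either $\be_{2k}=\he_{2k}$ and $\mathbf w=\Delta\he_{2k}$, or $\be_{2k}=\te_{2k}$ and $\mathbf w=(\Delta\te_{2k})^+$. These are the two topological $\e$--algorithms of \cite{etopo}, which therefore compute $\widehat{\mathbf e}_k$ and $\widetilde{\mathbf e}_k$. For the odd columns, we have the

\begin{prop}[Wynn \cite{wynn}]
If $\e_{2k+1}^{(n)}$ exists and $e_k(\Delta S_n)$ is defined, then $\e_{2k+1}^{(n)}\,e_k(\Delta S_n)=1$.
\end{prop}

\begin{proof}
Let $Q_{-1}f=0$ and $Q_kf=(Q_{k-1}f)^++P_kf/d_{2k}$. Then $(Q_kf)_n$ is a combination of $f_n,\ldots,f_{n+k}$, and $Q_k1=\e_{2k+1}$. Property \ref{leib} with $m=2k$ gives $D_{2k+1}=Q_k\Delta^{k+1}$ by induction, whence $Q_k\Delta f=\Delta P_kf/d_{2k}$. So $Q_k\Delta s=1$, and $Q_k\Delta^js=0$ for $2\leq j\leq k+1$.

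The system defining $e_k(\Delta S_n)$ is nonsingular, so we can write $\Delta s=b_1+\sum_{j=2}^{k+1}b_j\Delta^js$ at the indexes $n,\ldots,n+k$. Pairing this relation with the solution of that system gives $b_1=e_k(\Delta S_n)$. Applying $Q_k$ to it gives $1=b_1\e_{2k+1}^{(n)}$.
\end{proof}

\section{Convergence and acceleration}
\label{acc}

The relations (\ref{orth}) also give a direct proof of the acceleration result \cite[Theorem 7]{brz}. The proof in \cite{brz} quotes Wynn's scalar estimate \cite{pwconv}, which is here obtained on the way, as (\ref{asy}). Estimates of this type for the topological transformation go back to Sidi, Ford and Smith \cite{sfs}.

\begin{theorem}
\label{expo}
Let $E$ be normed and $\mathbf y$ continuous. Assume that, for every $r\geq0$,
$$
\mathbf S_n=\mathbf S+\sum_{i=1}^r\lambda_i^n\mathbf v_i+{\cal O}(|\lambda_{r+1}|^n)\qquad(n\to\infty),
$$
where $1>|\lambda_1|>|\lambda_2|>\cdots>0$, and $c_i=\langle\mathbf y,\mathbf v_i\rangle\neq0$ for all $i$. Fix $k$. Then, for all large $n$, $\e_{2k}^{(n)}$ exists and $\|\he_{2k}^{(n)}-\mathbf S\|/|\lambda_{k+1}|^n$ lies between two positive constants. In particular,
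$$
\frac{\|\he_{2k+2}^{(n)}-\mathbf S\|}{\|\he_{2k}^{(n)}-\mathbf S\|}={\cal O}(|\lambda_{k+2}/\lambda_{k+1}|^n).
$$
These statements remain true with $\te$ in place of $\he$.
\end{theorem}

\begin{proof}
Suppose that $\e_{2k}^{(n)}$ exists for large $n$, and that $\e_{2k-1}^{(n)}=o(|\lambda_{k+1}|^{-n})$. This holds for $k=0$. We prove the bounds for $k$, and then the same supposition for $k+1$.

Let $S=\langle\mathbf y,\mathbf S\rangle$ and $p_n(x)=\sum_ia_i^{(n,k)}x^i$. On the polynomials of degree at most $k$, we use the norm $\|p\|=|p(1)|+\sum_{i=1}^k|p(\lambda_i)|$. For a fixed such polynomial $q$, (\ref{orth}) gives $q(1)(\e_{2k}-S)=P_k\,q(T)(s-S)$, and so
\begin{equation}
\label{q}
q(1)(\e_{2k}^{(n)}-S)=\sum_{i=1}^{k+1}c_i\lambda_i^nq(\lambda_i)p_n(\lambda_i)+{\cal O}(\|p_n\|\,|\lambda_{k+2}|^n).
\end{equation}
For $1\leq i\leq k$, let $q$ have as its roots $1$ and the $\lambda_j$ with $j\leq k$, $j\neq i$. We find
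$$
\lambda_i^np_n(\lambda_i)={\cal O}(\|p_n\|\,|\lambda_{k+1}|^n).
$$
As $p_n(1)=1$, it follows that $\|p_n\|=1+o(\|p_n\|)$. Hence $(p_n)$ is bounded, and it tends to $\pi(x)=\prod_{i=1}^k(x-\lambda_i)/(1-\lambda_i)$. Consequently
$$
\he_{2k}^{(n)}-\mathbf S=\sum_{i=1}^k\lambda_i^np_n(\lambda_i)\mathbf v_i+{\cal O}(|\lambda_{k+1}|^n)={\cal O}(|\lambda_{k+1}|^n).
$$
The same holds for $\te_{2k}^{(n)}$, with $\lambda_i^{n+k}$ in the sum. Next, the choice $q=\pi$ in (\ref{q}) gives
\begin{equation}
\label{asy}
\e_{2k}^{(n)}-S\sim c_{k+1}\,\pi(\lambda_{k+1})^2\,\lambda_{k+1}^n.
\end{equation}
The lower bounds follow from (\ref{proj}) and the continuity of $\mathbf y$.

Finally, (\ref{asy}) shows that $\Delta\e_{2k}^{(n)}\sim C\lambda_{k+1}^n$ with $C\neq0$. Thus $\e_{2k+1}^{(n)}$ exists for large $n$ and is equivalent to $C^{-1}\lambda_{k+1}^{-n}$, which is $o(|\lambda_{k+2}|^{-n})$. Its consecutive values are eventually different, so $\e_{2k+2}^{(n)}$ exists for large $n$.
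\end{proof}

\begin{rem}
Positive and negative $\lambda_i$ give the two cases of \cite[Theorem 7]{brz}. The condition $c_i\neq0$ is not in that statement, but the proof there divides by $c_{k+1}$, and the condition cannot simply be dropped. For $\mathbf S_n=(2^{-n},4^{-n})$, with $\mathbf y$ the second coordinate, one finds $\he_2^{(n)}=(2^{-n}/3,0)$, which is not ${\cal O}(4^{-n})$.
\end{rem}

\begin{rem}
We do not treat the other convergence statements of \cite[Section 6]{brz}. Two of them fail as printed in the arXiv version. Let $\mathbf y$ be the first coordinate. The totally monotonic sequence $(2^{-n},4^{-n})$ gives $\he_2^{(0)}=(0,-1/2)$, and the totally oscillating sequence $((-1/2)^n,(-3/4)^n)$ gives $\he_2^{(0)}=(0,-1/6)$. Theorems 3 and 4 of that version assert that these vectors are nonnegative.
\end{rem}

\section{Conclusions}

The table below sets the two proofs of Theorem \ref{main} side by side.

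\begin{center}
{\small
\begin{tabular}{|p{6.1cm}|p{6.1cm}|}
\multicolumn{1}{c}{\sc Proof through \cite{wynn,etopo,brz}}&\multicolumn{1}{c}{\sc Present proof}\\
\hline
--~uses the theorems of Wynn and Brezinski; & --~implies both;\\
--~rests on determinantal identities; & --~rests on the product rule;\\
--~needs the values of the odd columns; & --~needs only their recursive rule;\\
--~repeats the derivation for the second algorithm; & --~obtains it by adding two formulae;\\
--~takes the linear systems to be nonsingular. & --~proves that they are, whenever the algorithm can be run.\\
\hline
\end{tabular}}
\end{center}

\end{document}
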